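# The Exact Expressive Power of Motif Structural Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Motif structural encoding (MoSE) describes each node of a graph by finitely many rooted homomorphism counts, and it contains random-walk structural encoding (RWSE) as a weighted special case. We determine its expressive power exactly. For arbitrary finite families of connected patterns, unweighted or weighted by inverse degree, we characterize when one encoding is at least as expressive as another, and which graph motif parameters an encoding determines. Both answers are given by linear algebra on the branches of the patterns. Every connected motif is either counted exactly by summing one monomial in the node features, or cannot be approximated within a polynomial factor by any function of the encoding. It follows that comparing two encodings is NP-complete, that no unweighted MoSE subsumes RWSE, and that appending RWSE to an unweighted MoSE makes no new motif countable.

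## 1 Introduction

A Graph Transformer without message passing learns about the edges of its input through an encoding. Bao et al. (2025) proposed MoSE, which labels each node with its rooted homomorphism counts from a pattern family $\mathcal G$. They compare encodings by the graphs that their multisets of labels distinguish. In this order, they show that $\mathrm{MoSE}_{\mathcal G}$ is bounded by the Weisfeiler-Leman (WL) test of matching treewidth, that it determines every graph motif parameter with basis in $\mathcal G$, and that inverse-degree weights recover RWSE.

**Motivation.** These bounds do not settle the questions that arise when choosing an encoding. Does a given family determine a given motif count? Does one more pattern add anything? Does the choice of roots matter? Could a few large patterns replace many small ones?

**How Expressive is MoSE?** An encoding can determine counts of graphs outside its family. Write $P\cdot Q$ for two patterns glued at their roots, so that their rooted counts multiply.

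**Example 1.1.** The family $\{C_5,\ C_3\cdot C_5\}$ counts triangles. A node on a triangle has a positive first feature, and dividing the second feature by the first recovers its $C_3$ count. In contrast, $\{C_3,\ C_3\cdot C_5\}$ does not determine the $C_5$ count, since both features vanish on triangle-free graphs. △

A readout can do much more than divide. It can compare different nodes, and it can decode the digits or prime factors of the features. This power is real: when the number of nodes is known, a single star count encodes the whole degree sequence (Chen et al., 2021). To prove a limitation, we therefore need two graphs whose features agree *exactly*, at *all* nodes, while the target differs. We show that such graphs exist whenever the method of Example 1.1 fails.

**Contributions.**

- We characterize the expressivity order on MoSE encodings, and show that its graph-level and node-level versions coincide (Theorem 4.3).
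- We characterize the graph motif parameters that any given encoding determines (Theorem 4.4).
- We derive inapproximability, the complexity of comparing encodings, and a lower bound on their dimension (Section 4.2).
- We settle how unweighted MoSE, RWSE and their concatenation relate (Section 4.3).

## 2 Related Work

**Homomorphism Counts as Features.** Barceló et al. (2021) add rooted counts to message passing networks and study pattern selection. They give one sufficient condition for a pattern to be redundant, based on gluing at the root, and one for it to be useful, based on treewidth. Jin et al. (2024) and Bao et al. (2025) select patterns through the homomorphism bases of Curticapean et al. (2017).

**Homomorphism Expressivity.** The motif counts determined by $k$-WL are known exactly (Neuen, 2023; Lanzinger & Barceló, 2024), as are those of several GNN architectures (Zhang et al., 2024). These results treat specific refinement procedures and rely on Cai-Fürer-Immerman graphs. We treat all finite pattern families at once, with a different construction.

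**Dependence Between Counts.** Erdős et al. (1979) show that the densities of connected graphs fill an open set in the limit, which rules out continuous dependence between them. The closest result to ours is due to Kwiecień et al. (2022). They prove that finitely many *global* homomorphism counts determine another exactly when its vector of connected components lies in the span of the vectors of those patterns that map to it. Definition 4.1 is the rooted analogue of their criterion. Their theorem matches finitely many numbers, whereas a MoSE multiset fixes infinitely many global counts, namely all of its moments. Our main work lies in showing that a criterion of this form remains necessary.

## 3 Preliminaries

**Patterns and Counts.** Graphs are finite and simple, and input graphs need not be connected. We write $\mathrm{Hom}(F,H)$ for the number of homomorphisms from $F$ to $H$. A *pattern* is a connected graph with a root and a set of *marked* vertices. Its count at a node $v$ of $H$ is
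$$P(v,H)=\sum_{\varphi}\ \prod_{b\text{ marked}}\frac1{d(\varphi(b))},$$
where $\varphi$ ranges over the homomorphisms to $H$ that send the root to $v$.

A pattern is *plain* if no vertex is marked and *normalized* if all are. These correspond to the weightings $\omega=1$ and $\omega=1/d$ of Bao et al. (2025). We write $F^u$ for the plain pattern obtained by rooting $F$ at $u$, and $E$ for the plain rooted edge, so that $E(v,H)=d(v)$. We write $P\to Q$ if there is a root-preserving homomorphism from $P$ to $Q$, ignoring marks.

**Encodings.** A *family* $\mathcal G$ is a finite set of patterns, each plain or normalized and each with at least one edge. Its encoding is
$$\mathrm{MoSE}_{\mathcal G}(v,H)=(G(v,H))_{G\in\mathcal G},\qquad \mathrm{MoSE}_{\mathcal G}(H)=\{\!\!\{\mathrm{MoSE}_{\mathcal G}(v,H):v\in V(H)\}\!\!\}.$$
Let $\mathcal R_\ell=\{\tilde C_2,\dots,\tilde C_\ell\}$ be the family of normalized cycles, where $\tilde C_2$ is an edge. The count of $\tilde C_k$ is the $k$-step return probability, so $\mathrm{MoSE}_{\mathcal R_\ell}$ is $\mathrm{RWSE}_\ell$ without its identically zero first entry.

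**Expressive Power.** For graph invariants $A$ and $B$, we write $A\preceq B$, and say that $B$ *determines* $A$, if $B(H)=B(H')$ always implies $A(H)=A(H')$. The output of any permutation-invariant Transformer whose only inputs are the MoSE vectors is determined by $\mathrm{MoSE}_{\mathcal G}$.

A *graph motif parameter* is a finite sum $\sum_i\beta_i\mathrm{Hom}(F_i,\cdot)$ with nonzero coefficients and pairwise non-isomorphic $F_i$. The $F_i$ form its *basis*. The functions $\mathrm{Hom}(F_i,\cdot)$ are linearly independent, already when evaluated on the quotients of the $F_i$ (Lovász, 2012, Chapter 5). The same holds for vertex-labeled graphs, by the same proof: homomorphism counts are sums of injective counts over quotients, and injective counts are triangular in the subgraph order.

**Branches.** For each component of $P$ minus its root, take the subpattern induced by that component and the root, and unmark the root. These subpatterns are the *branches* of $P$. Let $\epsilon=1$ if the root of $P$ is marked and $\epsilon=0$ otherwise. Then
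$$P(v,H)=d(v)^{-\epsilon}\prod_{Q\text{ branch of }P}Q(v,H)\qquad\text{whenever }d(v)>0.\tag{1}$$
We record this factorization in the *branch vector*
$$e(P)=\sum_{Q\text{ branch of }P}[Q]-\epsilon[E],$$
which lies in the rational vector space with one basis vector for each isomorphism class of branches.

## 4 Characterizing the Expressivity of MoSE

We state the results here and give all proofs in Appendix A.

### 4.1 The Closure of a Pattern Family

**Definition 4.1.** Let $P$ be a plain pattern, or a normalized pattern with at least one edge. It belongs to the *closure* $\mathrm{cl}(\mathcal G)$ if
$$e(P)\in\operatorname{span}_{\mathbb Q}\{e(G):G\in\mathcal G,\ G\to P\}.$$

Membership gives an explicit formula.

**Proposition 4.2.** *Let $S=\{G\in\mathcal G:G\to P\}$ and suppose that $e(P)=\sum_{G\in S}\alpha_Ge(G)$. If $G(v,H)=0$ for some $G\in S$, then $P(v,H)=0$. Otherwise,*
$$P(v,H)=\prod_{G\in S}G(v,H)^{\alpha_G}.$$

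Our two main theorems say that these formulas account for all comparisons between encodings and for all countable motifs.

**Theorem 4.3.** *For families $\mathcal G$ and $\mathcal G'$, the following are equivalent:*

1. $\mathrm{MoSE}_{\mathcal G'}\preceq\mathrm{MoSE}_{\mathcal G}$.
2. *There is one function that maps $\mathrm{MoSE}_{\mathcal G}(v,H)$ to $\mathrm{MoSE}_{\mathcal G'}(v,H)$ for all $v$ and $H$.*
3. $\mathcal G'\subseteq\mathrm{cl}(\mathcal G)$.

**Theorem 4.4.** *Let $\mathcal G$ be a family and $F$ a connected graph. Then $\mathrm{MoSE}_{\mathcal G}$ determines $\mathrm{Hom}(F,\cdot)$ if and only if $F^u\in\mathrm{cl}(\mathcal G)$ for some $u\in V(F)$. It determines a graph motif parameter if and only if this holds for every connected component $F$ of every graph in the basis.*

The proofs have three steps. First, we build graphs in which the counts of all small 2-connected patterns take exactly prescribed values at every node. Second, we show that near a generic solution, the branch counts of the nodes can be chosen freely, subject only to the identities obtained by rooting one graph in two ways. Third, we deduce that an arbitrary readout must locally agree with a rational function. Its scaling symmetries force the condition of Definition 4.1.

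### 4.2 Choosing Patterns

By Proposition 4.2 and Theorem 4.4, a connected motif that can be counted at all can be counted by one node-wise monomial followed by sum pooling. All other motifs are far from countable.

**Corollary 4.5.** *Let $F$ be connected, with no rooting in $\mathrm{cl}(\mathcal G)$. There is $\varepsilon>0$ such that, for infinitely many $n$, two $n$-node graphs $H,H'$ have the same $\mathrm{MoSE}_{\mathcal G}$ and satisfy $\mathrm{Hom}(F,H)>n^{\varepsilon}\,\mathrm{Hom}(F,H')$.*

**Corollary 4.6.** *Deciding whether $\mathrm{MoSE}_{\mathcal G'}\preceq\mathrm{MoSE}_{\mathcal G}$ is NP-complete. So is deciding whether $\mathrm{MoSE}_{\mathcal G}$ determines $\mathrm{Hom}(F,\cdot)$.*

**Corollary 4.7.** *If $\mathrm{MoSE}_{\mathcal G}$ determines the homomorphism counts of $n$ non-isomorphic 2-connected graphs, then $|\mathcal G|\ge n$. On families of plain 2-connected patterns, $\preceq$ is inclusion up to rooted isomorphism.*

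In particular, inequivalent roots of a 2-connected graph give incomparable encodings. Moreover, almost all graphs are 2-connected. Using one feature per connected graph is therefore asymptotically optimal for counting all motifs with at most $k$ nodes, however large the competing patterns may be.

### 4.3 Comparing MoSE to RWSE

**Corollary 4.8.** *Let $\mathcal G$ be a family of plain patterns, possibly empty, and let $2\le k\le\ell$.*

1. *The encoding of $\mathcal G\cup(\mathcal R_\ell\setminus\{\tilde C_k\})$ does not determine the multiset of $k$-step return probabilities.*
2. *The encodings of $\mathcal G$ and of $\mathcal G\cup\mathcal R_\ell$ determine the same graph motif parameters.*

By the first part, node weights are necessary for the inclusion of RWSE in MoSE, and each further walk length makes RWSE strictly stronger. By the second part, $\mathrm{RWSE}_\ell$ does not even determine the number of edges. Every nonempty unweighted MoSE is thus incomparable to $\mathrm{RWSE}_\ell$.

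## 5 Discussion and Future Work

The expressivity of a motif structural encoding is governed by the linear relations between its branch vectors and by the homomorphisms from its patterns. This gives an exact test for pattern selection. The results concern the encodings themselves, on the class of all graphs, and our separating graphs are large and may be disconnected. They do not cover message passing on top of MoSE, restricted inputs such as graphs of bounded degree, or arbitrary node weightings. Irrational weights are of particular interest, since they can store many counts in one feature.

## A Technical Details

Throughout A.1–A.3, fix a family $\mathcal G$ and a connected graph $F$ with at least one edge. Let $s$ bound the number of vertices of $F$ and of every member of $\mathcal G$.

The vertices of $F$ are called *colors*. A *colored graph* is a graph with a homomorphism to $F$. A *type set* is a finite set $J$ partitioned into nonempty sets $J_u$, one for each color $u$. A *typed graph* is a colored graph with a map $\tau$ that gives each vertex of color $u$ a type in $J_u$. Homomorphisms between colored or typed graphs preserve colors or types.

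A *block* is a single edge or a 2-connected graph. "For all sufficiently divisible $N$" means for all positive multiples of some integer.

### A.1 Graphs with Prescribed Block Counts

Given $J$, let $\mathcal B$ be the set of isomorphism classes of typed blocks with at most $s$ vertices. Put $\deg B=|V(B)|-1$, and let $D_a$ be the diagonal map on $\mathbb R^{\mathcal B}$ with entries $a^{\deg B}$.

**Lemma A.1.** *For every $J$ there is a nonempty open set $U\subseteq\mathbb R_{>0}^{\mathcal B}$ with the following property. For every rational $w\in U$ and all sufficiently divisible $N$, there is a typed graph $H$ such that:*

- *its type classes are nonempty and of equal size;*
- *for all $B\in\mathcal B$, $r\in V(B)$ and nodes $v$ of type $\tau(r)$, exactly $N^{\deg B}w_B$ homomorphisms from $B$ to $H$ send $r$ to $v$.*

*Proof.* Call a typed graph *uniform with profile* $z\in\mathbb Z^{\mathcal B}$ if its type classes are nonempty and of equal size and, for all $B,r,v$ as above, exactly $z_B$ *injective* homomorphisms send $r$ to $v$.

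**Step 1: A supply of profiles.** For a typed graph $T$, let $T[a]$ be obtained by replacing each vertex by $a$ non-adjacent twins. Let $z(T,a)_B$ be the number of injective homomorphisms from $B$ to $T[a]$, divided by $a$. Equivalently, choose one twin of each vertex of $T$, and count the injective homomorphisms that send a fixed $r\in V(B)$ to a chosen twin. We show that every finite sum $\sum_i z(T_i,a_i)$ is a profile.

Let $L$ be a common multiple of the $a_i$. Take $L$ *points* of each type and $L/a_i$ copies of $T_i[a_i]$, called *pieces*. Each vertex of $T_i$ has $L$ twins in these pieces. Match them bijectively with the points of their type. This defines a bipartite incidence multigraph between pieces and points.

Pass to a finite cover of this multigraph, with fibers of equal size and girth greater than $2s$. Such a cover exists because the cover that records the parity of the number of traversals of every edge at least doubles the girth. Let $H$ have the lifted points as nodes, and place a copy of each lifted piece on its incident points.

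By the girth bound, each piece is embedded injectively, two pieces share at most one node, and every cycle of length at most $s$ lies in one piece. Any two edges of a 2-connected graph lie on a common cycle, so every embedded member of $\mathcal B$ lies in exactly one piece. Each node serves exactly once as a twin of each vertex of its type in each $T_i$. Hence $H$ has the required profile.

**Step 2: The profiles fill a lattice in a box.** Let $\Sigma$ be the set of these finite sums, and let $\Lambda\subseteq\mathbb Z^{\mathcal B}$ be the group they generate. We use the maximum norm. We claim that $\Lambda$ has finite index, and that there is $o\in\mathbb R^{\mathcal B}$ such that for all large $N$,
$$z\in\Lambda\ \text{ and }\ \|D_N^{-1}z-o\|\le1\quad\Longrightarrow\quad z\in\Sigma.\tag{2}$$

By linear independence, there are typed graphs $T_1,\dots,T_{|\mathcal B|}$ whose vectors $h_i=(\mathrm{Hom}(B,T_i))_{B\in\mathcal B}$ form a basis. As $a\to\infty$, we have $D_a^{-1}z(T_i,a)\to h_i$. So there are positive integers $A,C$ such that, for $a\ge A$, the matrix with columns $D_a^{-1}z(T_i,a)$ is invertible, and both it and its inverse have norm at most $C$. In particular, $\Lambda$ has finite index.

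Put $a_l=\lfloor N/2^l\rfloor$, for those $l\ge0$ with $a_l\ge A$. Consecutive terms have ratio at most $3$, and the last term is less than $2A$.

Let $\eta\in\Lambda$ satisfy $\|D_N^{-1}\eta\|\le2$. Expand $\eta$ in the basis $z(T_i,a_0)$, round the coefficients down, and subtract the resulting integer combination. The remainder $\eta_1$ satisfies $\|D_{a_0}^{-1}\eta_1\|\le C$, and hence $\|D_{a_1}^{-1}\eta_1\|\le3^sC$. Repeating this at each scale gives
$$\eta=\eta'+\sum_{l,i}k_{l,i}\,z(T_i,a_l),\qquad k_{l,i}\in\mathbb Z,\quad |k_{l,i}|\le C_1:=3^sC^2+1,\quad \|\eta'\|\le C(2A)^s.$$

The vector $\eta'$ lies in a finite subset of $\Lambda$ that is independent of $N$. Each element of this subset is a difference of two elements of $\Sigma$. So one vector $z^*\in\Sigma$ satisfies $z^*+\eta'\in\Sigma$ for all of them. Setting
$$O_N=z^*+C_1\sum_{l,i}z(T_i,a_l),$$
we obtain $O_N+\eta\in\Sigma$.

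Since $\|D_N^{-1}z(T_i,a_l)\|\le C2^{-l}$, dominated convergence gives
$$D_N^{-1}O_N\ \longrightarrow\ o:=C_1\sum_{l\ge0}\sum_iD_{2^{-l}}h_i.$$
Taking $\eta=z-O_N$ proves (2).

**Step 3: From injective counts to homomorphism counts.** Give the variable $z_B$ degree $\deg B$. Let $Q$ be a connected typed graph with between $2$ and $s$ vertices. We claim that its rooted injective count in a uniform graph is an integer polynomial in the profile, which has no constant term, has degree at most $|V(Q)|-1$, and is independent of the root.

Indeed, the number of rooted homomorphisms that are injective on each block of $Q$ is the product of the $z_B$ over these blocks. This product has degree $|V(Q)|-1$. Sorting these homomorphisms by the partition they induce writes the product as the injective count of $Q$ plus injective counts of proper quotients. The claim follows by induction.

Summing over the quotients of $B\in\mathcal B$, its rooted homomorphism count is therefore
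$$\theta_B(z)=z_B+(\text{an integer polynomial with no constant term, of degree less than }\deg B).$$
The map $\theta$ is triangular, and its inverse has the same form.

Let $U$ be the open unit ball around $o$. For rational $w\in U$, put $z=\theta^{-1}(D_Nw)$. If $N$ is sufficiently divisible, all entries of $D_Nw$, and hence of $z$, are multiples of the index of $\Lambda$. So $z\in\Lambda$. Also $D_N^{-1}z\to w$ as $N\to\infty$. By (2) and Step 1, $z$ is then the profile of a uniform graph, whose homomorphism counts are $D_Nw$.

Finally, counts are nonnegative and $U$ is open, so $U\subseteq\mathbb R^{\mathcal B}_{>0}$. ∎

### A.2 Prescribing Branch Counts

**Assemblies.** Let $\mathcal M$ be the set of colored patterns with at most $s$ vertices that are plain or normalized, taken up to isomorphism. It includes marked and unmarked single vertices. Let $\mathcal M_u$ consist of those with root color $u$.

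An *assembly* $K$ is a colored block $B$ with at most $s$ vertices, with a pattern $m_b\in\mathcal M$ of matching root color attached by its root at every $b\in V(B)$. Marks are inherited from the $m_b$. For $r\in V(B)$, let $K^r$ be $K$ rooted at $r$. Let $K_r$ be the branch of $K^r$ that contains $B$. This branch does not depend on $m_r$.

Let $\mathcal P$ be the finite set of isomorphism classes of all the $K_r$. It contains every branch of a member of $\mathcal M$, and hence every branch of every $K^r$.

**Labels.** A *label of color $u$* is a rational vector $x$, indexed by the members of $\mathcal P$ with root color $u$, such that $d(x)\ne0$. Here $d(x)$ is the sum of the *edge coordinates*, those indexed by colored copies of $E$.

For a colored pattern $Q$ with branches in $\mathcal P$, define $x^Q$ as in (1): multiply the coordinates of its branches, and divide by $d(x)$ if the root is marked. If the root color of $Q$ is not $u$, put $x^Q=0$. Let $\delta(x)$ be the vector of all differences
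$$x^{K^r}-x^{K^{r'}},\qquad K\text{ an assembly on a block }B,\quad r,r'\in V(B).$$

**Models.** A *model* on $J$ is a pair $(\mu,w)\in\mathbb Q^J\times\mathbb Q^{\mathcal B}$ such that $d_j:=\sum_{j'}\mu_{j'}w_{jj'}\ne0$ for all $j$. The sum runs over the typed edges $jj'$. For a colored pattern $Q$ whose blocks have at most $s$ vertices, put
$$t_j(Q)=\sum_{\tau:\ \tau(\mathrm{root})=j}\ \ \prod_{B\text{ block of }Q}w_{(B,\tau)}\prod_{b\ne\mathrm{root}}\mu_{\tau(b)}\prod_{b\text{ marked}}d_{\tau(b)}^{-1},$$
where $\tau$ ranges over the typings of $Q$.

The *labels of the model* are the vectors $x_j$ with coordinates $x_j(Q)=t_j(Q)$ for $Q\in\mathcal P$. Factoring at the root gives $t_j(Q)=x_j^Q$ whenever the branches of $Q$ lie in $\mathcal P$. Factoring at the vertices of the block $B$ of an assembly gives
$$x_j(K_r)=\sum_{\tau:\ \tau(r)=j}w_{(B,\tau)}\prod_{b\in V(B)\setminus\{r\}}\mu_{\tau(b)}\,x_{\tau(b)}^{m_b}.\tag{3}$$
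The sum $\sum_j\mu_jt_j(K^r)$ does not depend on $r$, so
$$\sum_j\mu_j\,\delta(x_j)=0.\tag{4}$$

The next lemma shows that, under a rank condition, (4) is the only constraint on the labels. Given $\mu$ and labels $x_j$, let $X_u$ be the $\mathcal M_u\times J_u$ matrix with entries $\mu_jx_j^m$. Call $(\mu,x)$ *regular* if every $X_u$ has full row rank.

**Lemma A.2.** *Fix $w^\circ\in\mathbb Q^{\mathcal B}$. For every regular $(\mu,x)$ satisfying (4), there is $w$ such that $(\mu,w)$ is a model with labels $x$. One can choose $w$ continuously in $(\mu,x)$, with $w=w^\circ$ whenever $(\mu,w^\circ)$ is already such a model.*

*Proof.* Let $R_u=X_u^{\top}(X_uX_u^{\top})^{-1}$, so that $X_uR_u=I$. Fix a colored block $B$. The unknowns $w_{(B,\tau)}$ form a tensor $W$ with one slot for each vertex of $B$. Let $W^\circ$ be the corresponding tensor for $w^\circ$. For $S\subseteq V(B)$, let $X_S$ and $R_S$ apply the matrix of the appropriate color in each slot of $S$. Write $\bar r=V(B)\setminus\{r\}$.

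Let $Y_r$ be the tensor whose entry at $(j,(m_b)_{b\ne r})$ is $x_j(K_r)$. Equations (3) for $B$ say that $X_{\bar r}W=Y_r$ for all $r$.

The entries of $X_{\{r\}}Y_r$ are the sums $\sum_j\mu_jx_j^{K^r}$, which by (4) are independent of $r$. So if $\Delta_r=Y_r-X_{\bar r}W^\circ$, the tensor $Z=X_{\{r\}}\Delta_r$ is also independent of $r$. Define
$$W=W^\circ+\sum_rR_{\bar r}\Delta_r-(|V(B)|-1)\,R_{V(B)}Z.$$
We have $X_{\bar r}R_{\bar r}\Delta_r=\Delta_r$. For $q\ne r$, we have
$$X_{\bar r}R_{\bar q}\Delta_q=R_{\{r\}}Z=X_{\bar r}R_{V(B)}Z.$$
Hence $X_{\bar r}W=Y_r$.

The formula for $W$ is invariant under automorphisms of the colored block, so it defines $w$ on isomorphism classes. It is rational and continuous, and it returns $W^\circ$ when all $\Delta_r$ vanish.

It remains to check that $(\mu,w)$ has labels $x$. Equation (3) for plain edges gives $d_j=d(x_j)\ne0$, so $(\mu,w)$ is a model. Its labels also satisfy (3). These equations determine the edge coordinates first, and then all other coordinates by induction on the number of vertices. So its labels equal $x$. ∎

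Let $\mathcal D$ be the span of the vectors $\delta(x)$, over all labels $x$ of all colors.

**Lemma A.3.** *There are a type set $J$ and a model $(\mu^\circ,w^\circ)$, with labels $x^\circ$, such that:*

1. *$\mu^\circ>0$ and $w^\circ\in U$;*
2. *$(\mu^\circ,x^\circ)$ is regular;*
3. *for every $j_0\in J$, the vectors $\delta(x_j^\circ)$ with $j\ne j_0$ span $\mathcal D$.*

*Proof.* First, the functions $x\mapsto x^m$ for $m\in\mathcal M_u$ are linearly independent. Plain patterns give distinct monomials, of nonnegative degree in the edge coordinates. Normalized patterns give $1/d(x)$ times distinct monomials in the other coordinates.

Second, a regular model can be *extended* by new types with $\mu_j=0$ and arbitrary labels. Such types affect neither (4) nor regularity, so Lemma A.2 applies.

We now build a regular model. Let $\mathcal M^{(0)}$ consist of the unmarked single vertices. For $k\ge1$, let $\mathcal M^{(k)}$ consist of the members of $\mathcal M$ with at most $k$ vertices. The definitions above and Lemma A.2 remain valid with $\mathcal M^{(k)}$ in place of $\mathcal M$. The corresponding labels have a coordinate for every branch of a member of $\mathcal M^{(k+1)}$.

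The model with one type per color, $\mu=1$ and $w=1$ is regular for $\mathcal M^{(0)}$. Suppose that a model is regular for $\mathcal M^{(k)}$. By linear independence, we can extend it so that, for each color, the matrix $(t_j(m))$ with rows in $\mathcal M^{(k+1)}$ has full row rank. A small perturbation of $\mu$ makes all $\mu_j$ nonzero and preserves these ranks. The result is regular for $\mathcal M^{(k+1)}$.

This yields a regular model for $\mathcal M$. Extend it by two copies of a finite set of labels whose $\delta$-vectors span $\mathcal D$. Now (2) and (3) of the lemma hold.

Keep this $J$. Those two properties are witnessed by finitely many minors, which are rational functions of $(\mu,w)$ that are not identically zero. So they hold at some rational point of the open set $\mathbb R_{>0}^J\times U$. ∎

### A.3 Readouts Are Locally Rational

For an uncolored plain or normalized pattern $Q$ with at most $s$ vertices, put
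$$y_Q(x)=\sum_cx^{(Q,c)},$$
summing over all homomorphisms $c$ from $Q$ to $F$. Let $y=(y_G)_{G\in\mathcal G}$.

Let $\zeta$ assign an integer to every uncolored branch. For $\lambda\ne0$, let $\lambda^\zeta x$ be obtained from $x$ by multiplying each coordinate by $\lambda^{\zeta(Q)}$, where $Q$ is its underlying uncolored branch. All edge coordinates are scaled alike. Hence, for every colored pattern $Q$ with branches in $\mathcal P$,
$$(\lambda^\zeta x)^Q=\lambda^{\langle\zeta,e(Q)\rangle}x^Q,\tag{5}$$
where $e(Q)$ ignores colors. Call $\zeta$ *invisible at $u$* if $\langle\zeta,e(G)\rangle=0$ for all $G\in\mathcal G$ with $G\to F^u$.

**Proposition A.4.** *Let $P$ be a plain or normalized pattern with underlying graph $F$, and let $k\ge1$. Suppose that $\mathrm{MoSE}_{\mathcal G}$ determines $H\mapsto\sum_vP(v,H)^k$. Then there is a rational vector $\gamma$ such that*
$$p(x)=y_P(x)^k+\langle\gamma,\delta(x)\rangle$$
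*has the following property. For every color $u$ and every $\zeta$ invisible at $u$, we have $p(\lambda^\zeta x)=p(x)$ identically on labels of color $u$.*

*Proof.* Take $J$ and $(\mu^\circ,w^\circ)$ from Lemma A.3. Call a model on $J$ *admissible* if $\mu>0$ and $w\in U$.

**Step 1: Admissible models are realized by graphs.** Choose a positive integer $q$ with $q\mu$ integral. Apply Lemma A.1 with $N/q$ in place of $N$, and replace every node of type $j$ by $q\mu_j$ twins. The resulting graph $H$ has $\kappa\mu_j$ nodes of type $j$, for some rational $\kappa>0$. These nodes have degree $Nd_j$. Counting homomorphisms block by block, and summing over colorings and typings, gives
$$Q(v,H)=N^{\sigma(Q)}\,y_Q(x_j)$$
for $Q\in\mathcal G\cup\{P\}$ and $v$ of type $j$. Here $\sigma(Q)$ is $|V(Q)|-1$ minus the number of marks. This works for all sufficiently divisible $N$.

**Step 2: The readout is a sum.** Associate with each admissible model the formal sum $\nu=\sum_j\mu_j[y(x_j)]$ of points of $\mathbb Q^{\mathcal G}$, and the number $\phi=\sum_j\mu_jy_P(x_j)^k$.

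Suppose that $\sum_ia_i\nu_i=0$ for finitely many admissible models and rational $a_i$. Realize these models by graphs $H_i$ with a common $N$, and rescale the $a_i$ so that all $a_i/\kappa_i$ are integers. Let $H^+$ be the disjoint union of $a_i/\kappa_i$ copies of $H_i$ over the positive $a_i$. Define $H^-$ in the same way from the absolute values of the negative $a_i$.

Then $H^+$ and $H^-$ have the same $\mathrm{MoSE}_{\mathcal G}$. By hypothesis they have the same value of $\sum_vP(v,\cdot)^k$, so $\sum_ia_i\phi_i=0$.

Thus $\nu\mapsto\phi$ extends to a linear functional on formal sums. In other words, there is a function $g:\mathbb Q^{\mathcal G}\to\mathbb Q$ such that $h(x)=g(y(x))-y_P(x)^k$ satisfies
$$\sum_j\mu_j\,h(x_j)=0\tag{6}$$
for every admissible model. By Lemma A.2, equation (6) holds for every rational $(\mu,x)$ near $(\mu^\circ,x^\circ)$ that satisfies (4).

**Step 3: Varying $\mu$.** Let $a\in\mathbb Q^J$ satisfy $\sum_ja_j\delta(x^\circ_j)=0$. Applying (6) to $(\mu^\circ+\varepsilon a,x^\circ)$ for small rational $\varepsilon$ gives $\sum_ja_jh(x_j^\circ)=0$. Hence there is a rational vector $\gamma$ with
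$$h(x_j^\circ)=\langle\gamma,\delta(x_j^\circ)\rangle\qquad\text{for all }j.$$

**Step 4: Varying one label.** Fix $u$ and $j_0\in J_u$. Replace $x^\circ_{j_0}$ by a nearby rational label $x$, and keep the other labels. By part 3 of Lemma A.3, small rational changes to the $\mu_j$ with $j\ne j_0$ restore (4).

Subtract from (6) the inner product of (4) with $\gamma$. By Step 3, all terms with $j\ne j_0$ cancel. This leaves $h(x)=\langle\gamma,\delta(x)\rangle$, that is,
$$p(x)=g(y(x))\qquad\text{for all rational }x\text{ near }x^\circ_{j_0}.$$

Now let $\zeta$ be invisible at $u$. On labels of color $u$, the function $y_G$ vanishes unless $G\to F^u$. So (5) gives $y(\lambda^\zeta x)=y(x)$. Therefore $p(\lambda^\zeta x)=p(x)$ for all rational $(\lambda,x)$ near $(1,x^\circ_{j_0})$. Both sides are rational functions, so they agree identically. ∎

### A.4 Theorems 4.3 and 4.4

*Proof of Proposition 4.2.* If $P(v,H)>0$ and $G\to P$, composing homomorphisms gives $G(v,H)>0$. This proves the first assertion.

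If $S$ is empty, then $e(P)=0$, so $P$ is the plain single vertex and its count is $1$. Otherwise, suppose that all members of $S$ have positive count at $v$. Then $d(v)>0$, and all their branches have positive count. Every branch of $P$ other than $E$ is among these branches. The formula follows by taking logarithms in (1). ∎

*Proof of Theorem 4.3.* Proposition 4.2 gives $(3)\Rightarrow(2)$, and $(2)\Rightarrow(1)$ is immediate.

Assume (1), and suppose that some $P\in\mathcal G'$ is not in $\mathrm{cl}(\mathcal G)$. Let $F$ be its underlying graph and $u$ its root. By linear algebra, there is an integer vector $\zeta$ that is invisible at $u$ and has $n:=\langle\zeta,e(P)\rangle\ne0$. Choose $k$ such that $k|n|>|\langle\zeta,e(K^r)\rangle|$ for each of the finitely many rooted assemblies.

By (1), $\mathrm{MoSE}_{\mathcal G}$ determines $\sum_vP(v,H)^k$, so Proposition A.4 applies. Let $x$ be a label of color $u$ with positive coordinates. By (5), $p(\lambda^\zeta x)$ is a Laurent polynomial in $\lambda$ in which $\lambda^{kn}$ has coefficient $y_P(x)^k>0$. This contradicts its being constant. ∎

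*Proof of Theorem 4.4.* If $F^u\in\mathrm{cl}(\mathcal G)$, then $\mathrm{Hom}(F,H)=\sum_vF^u(v,H)$ is determined, by Proposition 4.2. This includes the case where $F$ is a single vertex.

Conversely, let $F$ have an edge, and suppose that $\mathrm{Hom}(F,\cdot)$ is determined. Apply Proposition A.4 with $k=1$ and any plain rooting $P$ of $F$. Expand $p$ formally as $\sum_Qb_Qx^Q$, over isomorphism classes of colored patterns.

Consider the sum of the coefficients $b_Q$ over all rootings $Q$ of the unmarked colored graph $(F,\mathrm{id})$. The term $y_P$ contributes a positive integer to this sum. Each entry of $\delta$ contributes zero, since it is the difference of two rootings of one graph. So for some $u$, the rooting $Q^*$ of $(F,\mathrm{id})$ at $u$ has $b_{Q^*}\ne0$.

We check that, on labels of color $u$, the function $x^{Q^*}$ is not in the span of the other terms. Group the terms by their monomial in the non-edge coordinates and by their degree in the edge coordinates. The spans of different groups are independent.

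A term with a marked root is some $K^r$ with $m_r$ normalized. Either it has edge degree $-1$, or $K_r$ is a plain edge, in which case it has edge degree $0$ and no plain non-edge branch. In contrast, $Q^*$ is plain and has at least one branch. So its edge degree is either positive, or zero with a plain non-edge branch present. The group of $Q^*$ therefore contains only terms with unmarked roots, and these are distinct monomials.

It now follows from (5) and the invariance of $p$ that $\langle\zeta,e(F^u)\rangle=0$ for every $\zeta$ invisible at $u$. This means that $F^u\in\mathrm{cl}(\mathcal G)$.

For motif parameters, sufficiency holds because homomorphism counts multiply over components. For necessity we use the standard product argument (Curticapean et al., 2017; Seppelt, 2023). Suppose that $\sum_i\beta_i\mathrm{Hom}(F_i,\cdot)$ is determined, and let $H,H'$ have the same encoding.

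Degrees and rooted counts multiply in the categorical product. So $H\times T$ and $H'\times T$ have the same encoding for every graph $T$, and
$$\sum_i\beta_i\big(\mathrm{Hom}(F_i,H)-\mathrm{Hom}(F_i,H')\big)\,\mathrm{Hom}(F_i,T)=0.$$
By linear independence, each $\mathrm{Hom}(F_i,\cdot)$ is determined.

Let $F_i$ have pairwise non-isomorphic components $A_l$, with multiplicities $n_l$. The disjoint unions $H+T$ and $H'+T$ also have the same encoding. Thus
$$\prod_l(\mathrm{Hom}(A_l,H)+\xi_l)^{n_l}=\prod_l(\mathrm{Hom}(A_l,H')+\xi_l)^{n_l}$$
for all vectors $\xi=(\mathrm{Hom}(A_l,T))_l$. These vectors are closed under addition and contain a basis, so the equation is a polynomial identity in $\xi$. Unique factorization gives $\mathrm{Hom}(A_l,H)=\mathrm{Hom}(A_l,H')$ for every $l$. The connected case completes the proof. ∎

### A.5 The Corollaries

*Proof of Corollary 4.5.* Theorem 4.4 gives graphs $H,H'$ with the same encoding and $\mathrm{Hom}(F,H)>\mathrm{Hom}(F,H')$. They have the same number $n_0\ge2$ of nodes. Choose $\varepsilon>0$ with $\mathrm{Hom}(F,H)>n_0^\varepsilon\,\mathrm{Hom}(F,H')$, and take categorical powers of both graphs. ∎

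*Proof of Corollary 4.6.* To certify that $P\in\mathrm{cl}(\mathcal G)$, give homomorphisms from some members of $\mathcal G$ to $P$, and isomorphisms between some of the branches. The verifier identifies those branches and tests the span condition by Gaussian elimination. Omitting homomorphisms or isomorphisms can only make the test harder to pass, so the test is sound. By Theorems 4.3 and 4.4, both problems are in NP.

For hardness, take a nonempty graph $T$, and let $T^+$ be the plain pattern obtained by adding a root adjacent to all its vertices. Put $\mathcal G=\{T^+,\ T^+\cdot K_4\}$. If $T$ is 3-colorable, both patterns map to $K_4$, and the difference of their branch vectors is $e(K_4)$. Otherwise neither maps to $K_4$. So $K_4\in\mathrm{cl}(\mathcal G)$ exactly when $T$ is 3-colorable. Taking $\mathcal G'=\{K_4\}$ or $F=K_4$ gives the two reductions. ∎

*Proof of Corollary 4.7.* A plain 2-connected pattern is its own only branch, so its branch vector is a basis vector. In the first statement, Theorem 4.4 places $n$ distinct basis vectors in the span of the $e(G)$. The second statement follows from Theorem 4.3, since a basis vector is not in the span of other basis vectors. ∎

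*Proof of Corollary 4.8.* We have $e(\tilde C_k)=[Q_k]-[E]$, where $Q_k$ is $\tilde C_k$ with its root unmarked. The vector $[Q_k]$ occurs in the branch vector of no plain pattern and of no other $\tilde C_j$. The first statement therefore follows from Theorem 4.3.

For the same reason, every $\tilde C_k$ has coefficient zero in any linear combination that yields the branch vector of a plain pattern. So $\mathrm{cl}(\mathcal G)$ and $\mathrm{cl}(\mathcal G\cup\mathcal R_\ell)$ contain the same plain patterns, and the second statement follows from Theorem 4.4. ∎
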